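# A Parabola Criterion for Extending NCP-Functions to Symmetric Cones with Nonsingular Clarke Jacobians

Claude

*Autonomous unpublished manuscript*

We determine which NCP-functions can be carried to symmetric cones without losing the nonsingularity on which semismooth Newton methods rely. Let $\phi$ be a locally Lipschitz NCP-function, and call any locally Lipschitz map that agrees with $\phi$ on operator commuting pairs an extension. We ask, for every symmetric cone and every bound on the conditioning, for an extension whose Clarke Jacobians at the degenerate solution $(0,0)$ give nonsingular Newton systems for all strongly monotone problems within that bound. We prove that such extensions exist if and only if, up to sign and scaling, $\partial\phi(0,0)$ lies in the parabolic region $(\alpha+\beta-1)^2\le 4\alpha\beta$. They can be chosen to be C-functions. They can be made to work at every solution if $\phi$ is positively homogeneous, or strictly differentiable with nonzero gradient on the open positive half-axes. If the criterion fails, then on no nonpolyhedral symmetric cone does any extension work for all strongly monotone problems. In particular, the $p$-norm Fischer-Burmeister function has such an extension on a nonpolyhedral symmetric cone exactly when $p\ge2$.

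*Key words:* Löwner operator, Euclidean Jordan algebra, Symmetric cone complementarity problem, C-function, Clarke generalized Jacobian

*MSC2020 subject classification:* Primary: 90C33, 49J52; secondary: 17C20, 65K05

## 1. Introduction.

A function $\phi:\mathbb R^2\to\mathbb R$ is an *NCP-function* if its zero set is

$$\Gamma:=\{(a,b):a\ge0,\ b\ge0,\ ab=0\}.$$

If two symmetric matrices have common orthonormal eigenvectors, say $x=\sum_i a_iu_iu_i^T$ and $y=\sum_i b_iu_iu_i^T$, we can put

$$\phi(x,y):=\sum_i\phi(a_i,b_i)\,u_iu_i^T.$$

This is a two-variable form of the operator studied by Löwner [16], and on Euclidean Jordan algebras by Korányi [15] and by Sun and Sun [23]. It is defined only for commuting pairs, and the iterates of an algorithm do not commute. So $\phi$ must be extended before it can be used for the symmetric cone complementarity problem (SCCP)

$$x\in K,\qquad F(x)\in K,\qquad\langle x,F(x)\rangle=0.\tag{1}$$

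Here $K$ is the cone of squares of a Euclidean Jordan algebra $\mathcal J$. If the extension $\Phi$ is a *C-function*, that is, if it vanishes exactly at the complementary pairs, then (1) is equivalent to

$$R(x,y):=\big(\Phi(x,y),\,F(x)-y\big)=0.\tag{2}$$

Tseng [24] extended several functions to semidefinite problems and raised the question for the class of Mangasarian [17]. Kong, Tunçel and Xiu [14] settled that case on all symmetric cones, by showing that Löwner operators inherit strict monotonicity from their scalar functions. The $p$-norm Fischer-Burmeister functions were studied on second-order cones in [19] and on symmetric cones in [25]. Chang, Yang, Nguyen and Chen [6] gave systematic constructions of C-functions from NCP-functions.

Newton's method needs more than the correct zero set. The convergence theorem of Qi and Sun [20] requires all Clarke Jacobians of (2) at the solution to be nonsingular. For strongly monotone problems on the nonnegative orthant, it is enough that the generalized gradients of $\phi$ be nonzero and nonnegative; see [8]. On the semidefinite cone, nonsingularity theorems have been proved for particular functions, notably the natural residual [5, 22] and the Fischer-Burmeister function [3].

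We ask which NCP-functions have *some* extension that retains this property. The extension need not be given by a formula or have any symmetry. The answer is expressed by the convex regions

$$E_\kappa:=\{(\alpha,\beta)\in\mathbb R^2_+:(\alpha+\beta-1)^2\le4\kappa\alpha\beta\},\qquad0<\kappa\le1.$$

Each meets the axes only at $(1,0)$ and $(0,1)$. For $\kappa<1$ the region is an ellipse; up to a scalar factor, it is the generalized gradient at the origin of the function $a+b-\sqrt{(a-b)^2+4\kappa ab}$ of Kanzow and Kleinmichel [12]. The region $E_1$ is bounded by a parabola. We say that $\phi$ satisfies the *parabola condition* if some *rescaling* $\pm\phi(sa,tb)$, with $s,t>0$, has its generalized gradient at the origin contained in $E_1$.

Our results for a locally Lipschitz NCP-function $\phi$ are the following.

- If the parabola condition fails and $K$ is not polyhedral, then every locally Lipschitz extension gives a singular Clarke Jacobian at the solution of some strongly monotone linear problem (Theorem 8).
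- The parabola condition holds if and only if, for every cone and every bound on the conditioning of $F$, some extension gives nonsingular Clarke Jacobians at the solution $(0,0)$. Homogeneity, or a mild smoothness assumption along the axes, gives the same at all solutions (Theorem 11).
- If $\phi$ is positively homogeneous and the parabola can be replaced by one of the ellipses, a single extension serves all strongly monotone problems (Theorem 11).

Thus the quadrant, which governs the orthant, is replaced by a parabola as soon as the cone is not polyhedral.

Section 2 collects definitions and elementary facts. Section 3 proves the necessity of the parabola condition. Section 4 proves its sufficiency, by transferring a quadratic inequality from scalars to commuting pairs, as monotonicity is transferred in [14], and then applying Kirszbraun's theorem [13]. Section 5 treats the Mangasarian and Fischer-Burmeister classes.

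We use the following notation. The algebra of real symmetric $2\times2$ matrices is $\mathcal S^2$; its cone is the three-dimensional second-order cone. The adjoint of a linear map $V$ is $V^T$. For a locally Lipschitz map $\Phi$, the Clarke Jacobian $\partial\Phi(p)$ is the convex hull of the limits of derivatives at points tending to $p$. For a real-valued $\psi$, the Clarke directional derivative is $\psi^\circ(p;d)$. A map is *flat* at $p$ if its Lipschitz constant on the ball of radius $s$ about $p$ tends to zero with $s$. It is *strictly differentiable* at $p$ if it differs from a linear map by a map that is flat at $p$.

## 2. Preliminaries.

Let $\mathcal J$ be a Euclidean Jordan algebra with rank $r$, identity $e$ and inner product $\langle x,y\rangle=\operatorname{tr}(x\circ y)$. Our reference is [9]. We write $L(x)y=x\circ y$. Primitive idempotents have norm one. The cone $K$ is nonpolyhedral if and only if $r<\dim\mathcal J$, that is, if and only if $\mathcal J$ has a simple ideal of rank at least two.

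A pair $(x,y)$ is *commuting* if $x=\sum_ia_ic_i$ and $y=\sum_ib_ic_i$ for some Jordan frame $\{c_i\}$. It is *complementary* if $x,y\in K$ and $\langle x,y\rangle=0$. Complementary pairs are exactly the commuting pairs with all $(a_i,b_i)\in\Gamma$ [10, Proposition 6]. The natural residual is $n(x,y):=x-(x-y)_+$. For $n=n(x,y)$, the pair

$$(x-n,\ y-n)=\big((x-y)_+,\ (y-x)_+\big)\tag{3}$$

is complementary, and $n=0$ if and only if $(x,y)$ is complementary.

The next identity is the familiar one behind the Hoffman-Wielandt inequality [11].

**Lemma 1** *Let $\{c_i\}$ and $\{c_j'\}$ be Jordan frames and $m_{ij}:=\langle c_i,c_j'\rangle$. Then $(m_{ij})$ is doubly stochastic, and for real coefficients,*

$$\Big\langle\sum_is_ic_i-\sum_js_j'c_j',\ \sum_it_ic_i-\sum_jt_j'c_j'\Big\rangle=\sum_{i,j}m_{ij}(s_i-s_j')(t_i-t_j').$$

**Proof.** Self-duality of $K$ gives $m_{ij}\ge0$. Each frame sums to $e$, so the row and column sums equal one. Now expand both sides. □

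By Lemma 1, the Löwner operator of a function that is $\ell$-Lipschitz on a set $U\subseteq\mathbb R$ is $\ell$-Lipschitz on the elements with spectrum in $U$. Also, for a commuting pair, $\phi(x,y):=\sum_i\phi(a_i,b_i)c_i$ does not depend on the frame, because two representations satisfy $(a_i,b_i)=(a_j',b_j')$ whenever $m_{ij}>0$.

We use the following facts from [7, Chapter 2]. The function $\psi^\circ(p;\cdot)$ is the support function of $\partial\psi(p)$, and $\psi^\circ$ is upper semicontinuous in $(p,d)$. The number $\psi^\circ(p;d)$ bounds from above the derivative of $\psi$ along any curve through $p$ with velocity $d$. Finally,

$$\partial\langle w,\Phi\rangle(p)=\{V^Tw:V\in\partial\Phi(p)\}.\tag{4}$$

**Definition 2** *An* extension *of $\phi$ on $\mathcal J$ is a locally Lipschitz map $\Phi:\mathcal J\times\mathcal J\to\mathcal J$ with $\Phi(x,y)=\phi(x,y)$ for all commuting pairs. For $\delta\ge0$, it is* $\delta$-regular *at $p$ if*

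$$V(u,v)\ne0\quad\text{whenever }V\in\partial\Phi(p)\text{ and }\langle u,v\rangle>\delta(\|u\|^2+\|v\|^2).$$

*We say* regular *for $0$-regular.*

By (4) and separation, $Vd\ne0$ for all $V\in\partial\Phi(p)$ if and only if $\langle w,\Phi\rangle^\circ(p;d)<0$ for some $w$. Hence $\delta$-regularity at $p$ is unaffected by adding a map that is flat at $p$, or by applying an invertible linear map to the values of $\Phi$.

If $\Phi$ is $\delta$-regular at a point, then $\pm\Phi(sx,ty)$ is $\delta\max\{s/t,t/s\}$-regular at the corresponding point. So we may rescale $\phi$ freely in statements about $\delta=0$ or about all $\delta>0$.

Call a linear map $M$ on $\mathcal J$ *$\delta$-monotone* if

$$\langle h,Mh\rangle>\delta(\|h\|^2+\|Mh\|^2)\quad\text{for all }h\ne0.$$

If $F$ is continuously differentiable, $\ell$-Lipschitz and strongly monotone with modulus $\mu$, then $F'(x)$ is $\delta$-monotone for every $\delta<\mu/(1+\ell^2)$. The Clarke Jacobians of (2) at $(x,y)$ are all nonsingular exactly when the maps $h\mapsto V(h,F'(x)h)$, $V\in\partial\Phi(x,y)$, are. Part (a) of the next lemma therefore gives the meaning of Definition 2.

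**Lemma 3** *Let $0\le\delta<1/2$.*

*(a) $\Phi$ is $\delta$-regular at $p$ if and only if $h\mapsto V(h,Mh)$ is nonsingular for all $V\in\partial\Phi(p)$ and all $\delta$-monotone $M$.*

*(b) In that case, for every $w\in\mathcal J$ and every $(A,B)\in\partial\langle w,\Phi\rangle(p)$,*

$$\langle A,B\rangle\ge-\delta(\|A\|^2+\|B\|^2).$$

**Proof.** Put $\rho:=\sqrt{(1-2\delta)/(1+2\delta)}$. The inequality in Definition 2 says that $\|u-v\|<\rho\|u+v\|$. For such a pair there is a linear map $C$ with $\|C\|<\rho$ and $C(u+v)=u-v$. Its Cayley transform $M=(I-C)(I+C)^{-1}$ is $\delta$-monotone and satisfies $Mu=v$; compare Minty [18]. The adjoint $M^T$ is the Cayley transform of $C^T$, so it is $\delta$-monotone too.

Part (a): Necessity is clear, and sufficiency follows from the construction of $M$.

Part (b): Write $(A,B)=V^Tw$. If the inequality fails, then $w\ne0$ and the construction applies to $(u,v)=(B,-A)$. The map $h\mapsto V(h,M^Th)$ is nonsingular. Yet its adjoint sends $w$ to $A+MB=0$, a contradiction. □

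We close the section with a description of the regions $E_\kappa$ by a quadratic form.

**Lemma 4** *If $(\alpha,\beta)\in E_\kappa$, then for all real $u,v$,*

$$(u+v)(\alpha u+\beta v)-uv\ge(1-\kappa)(\alpha u+\beta v)^2.$$

**Proof.** The difference of the two sides is a binary quadratic form with discriminant $(\alpha+\beta-1)^2-4\kappa\alpha\beta\le0$. It is therefore semidefinite. Its value at $(\beta,-\alpha)$ is $\alpha\beta$, which fixes the sign if $\alpha\beta>0$. Otherwise $(\alpha,\beta)$ is $(1,0)$ or $(0,1)$, and the form is $\kappa u^2$ or $\kappa v^2$. □

## 3. Necessity.

In this section $\phi$ is a locally Lipschitz NCP-function. We first locate two of its generalized gradients. Let $G$ be the convex hull of all limits of $\nabla\phi(a_n,b_n)$ with $a_n\downarrow0$ and $b_n/a_n\to0$. Let $G'$ be defined in the same way with $b_n\downarrow0$ and $a_n/b_n\to0$. Both are compact subsets of $\partial\phi(0,0)$.

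**Lemma 5** *There are points $(0,\beta_0)\in G$ and $(\alpha_0,0)\in G'$. If some extension of $\phi$ is $\delta$-regular at the origin with $\delta<1/2$, then $\alpha_0\beta_0>0$.*

**Proof.** Average $\nabla\phi$ over the rectangle $[1/n,2/n]\times[0,1/n^2]$. Since $\phi(a,0)=0$ for $a\ge0$, we have $\phi=O(1/n^2)$ there. So the first coordinate of the average is $O(1/n)$. Every cluster point of the averages lies in $G$, which gives $(0,\beta_0)$. The point $(\alpha_0,0)$ is obtained symmetrically.

An extension satisfies $\Phi(ae,be)=\phi(a,b)e$. Hence

$$(\alpha+\beta)\langle w,e\rangle\le\langle w,\Phi\rangle^\circ\big(0;(e,e)\big)$$

for all $w$ and all $(\alpha,\beta)\in\partial\phi(0,0)$. By $\delta$-regularity the right side is negative for some $w$. So $\alpha+\beta$ has a constant nonzero sign on $\partial\phi(0,0)$. □

Under the hypothesis of Lemma 5, we may rescale $\phi$ so that

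$$(0,1)\in G,\qquad(1,0)\in G'.\tag{5}$$

Let $\bar{\mathcal J}$ be a simple ideal of $\mathcal J$ of rank $m\ge2$, with identity $\bar e$. The next lemma shows that the values on commuting pairs force certain generalized gradients on every extension.

**Lemma 6** *Assume (5). Let $\Phi$ be an extension, let $w\in\bar{\mathcal J}$, and put $\psi:=\langle w,\Phi\rangle$. For every primitive idempotent $c\in\bar{\mathcal J}$ and every $g=(\alpha,\beta)\in\partial\phi(0,0)$, there is $(A,B)\in\partial\psi(0)$ with*

$$A=\alpha\langle w,c\rangle c,\qquad\langle B,c\rangle=\beta\langle w,c\rangle,\qquad\langle B,\bar e-c\rangle=\langle w,\bar e-c\rangle.\tag{6}$$

**Proof.** Let $T$ be the space of pairs $(u,v)$ with $u\in\mathcal J$ and $v=v_1c+v_0(\bar e-c)$, where $v_0,v_1\in\mathbb R$. Fix such a pair, and let $u=u_1c+u_{1/2}+u_0$ be the Peirce decomposition with respect to $c$.

Take points $p=(a,b)$ and $p'=(a',b')$ at which $\phi$ is differentiable, with $a\ne a'$. The derivation

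$$D:=\frac4{a-a'}\,[L(u_{1/2}),L(c)]$$

satisfies $Dc=u_{1/2}/(a-a')$. Consider the curve

$$\begin{aligned}x(s)&=\exp(sD)\big[(a+su_1)c+a'(e-c)+su_0\big],\\ y(s)&=\exp(sD)\big[(b+sv_1)c+b'(e-c)+sv_0(\bar e-c)\big].\end{aligned}$$

A Jordan frame that contains $c$ and diagonalizes $u_0$ diagonalizes both brackets, and $\exp(sD)$ is an automorphism. So the curve consists of commuting pairs, and $\Phi$ is known on it. Put

$$\rho:=\frac{b-b'}{a-a'},\qquad\sigma:=\frac{\phi(p)-\phi(p')}{a-a'}.$$

At $s=0$ the velocity of the curve is $(u,\,v+\rho u_{1/2})$, and the derivative of $\psi$ along it is

$$\langle w,c\rangle\,\nabla\phi(p)\cdot(u_1,v_1)+\nabla\phi(p')\cdot\big(\langle w,u_0\rangle,\ v_0\langle w,\bar e-c\rangle\big)+\sigma\langle w,u_{1/2}\rangle.$$

Now let $a'\downarrow0$ and $b'/a'\to0$, and let $p\to0$ so quickly that $\|p\|/a'\to0$. Then $\rho\to0$. Also $\sigma\to0$, because $\phi(p)=O(\|p\|)$ and $\phi(p')=O(|b'|)$. Upper semicontinuity gives

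$$\langle w,c\rangle\,g\cdot(u_1,v_1)+g'\cdot\big(\langle w,u_0\rangle,\ v_0\langle w,\bar e-c\rangle\big)\le\psi^\circ\big(0;(u,v)\big)$$

for every limit $g$ of gradients at the origin and every limit $g'$ used in defining $G$. The left side is linear in $(g,g')$. So the inequality holds for all $g\in\partial\phi(0,0)$ and $g'\in G$.

Take $g'=(0,1)$. The left side is then a linear functional on $T$ dominated by $\psi^\circ(0;\cdot)$. By the Hahn-Banach theorem it extends to an element $(A,B)$ of $\partial\psi(0)$, and this element satisfies (6). □

We now choose $w$. Let $c_1,\dots,c_m$ be a Jordan frame of $\bar{\mathcal J}$. Since $\bar{\mathcal J}$ is simple, for each $j\ge2$ the Peirce space $J_{1j}$ contains an element $f_j$ with $f_j^2=c_1+c_j$ [9, Chapter IV]. The elements

$$c_j(t):=\cos^2t\;c_1+\sin^2t\;c_j+\sin t\cos t\;f_j$$

are primitive idempotents. Put

$$w:=-c_1+15(c_2+\dots+c_m),\qquad\omega(t):=\langle w,c_j(t)\rangle=16\sin^2t-1.\tag{7}$$

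The conditions (6) leave much of $B$ undetermined. The following lemma shows that a sign condition determines enough of it when $\langle w,c\rangle$ is close to zero.

**Lemma 7** *Assume (5), and let $w$ be given by (7). Let $\mathcal C\subseteq\mathcal J\times\mathcal J$ be a closed convex cone on which $\langle A,B\rangle\ge0$. Suppose that some bounded subset of $\mathcal C$ contains a solution of (6) for every primitive idempotent $c\in\bar{\mathcal J}$ and every $g\in\partial\phi(0,0)$. Then $\partial\phi(0,0)\subseteq E_1$.*

**Proof.** Considering $(A',B')+s(A,B)$ with $s\downarrow0$, we obtain

$$(A,B),(A',B')\in\mathcal C,\quad\langle A',B'\rangle=0\quad\Longrightarrow\quad\langle A,B'\rangle+\langle A',B\rangle\ge0.\tag{8}$$

*Step 1.* We show that if $(0,B')\in\mathcal C$ and $\langle B',\bar e\rangle=\langle w,\bar e\rangle$, then $\langle B',c_2(t)\rangle=\omega(t)$ for all $t$.

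Apply (8) with a solution of (6) for $c=c_j(t)$ and $g=(1,0)$. This gives

$$\omega(t)\,\langle B',c_j(t)\rangle\ge0.$$

Both factors are quadratic forms in $(\cos t,\sin t)$. The first changes sign across two distinct lines, so the second vanishes on those lines. Hence $\langle B',c_j(t)\rangle=\lambda_j\omega(t)$ for some $\lambda_j$.

Taking $t=0$ shows that all $\lambda_j$ have a common value $\lambda$. Taking also $t=\pi/2$ and summing over the frame gives $\langle B',\bar e\rangle=\lambda\langle w,\bar e\rangle$. Since $\langle w,\bar e\rangle=15m-16\ne0$, we get $\lambda=1$.

*Step 2.* Fix $g=(\alpha,\beta)\in\partial\phi(0,0)$ and real numbers $\xi,\eta$. Let $t_0$ be a zero of $\omega$ and put $\gamma:=\omega'(t_0)\ne0$. For small $s>0$ set

$$c=c_2(t_0+s\xi),\qquad c'=c_2(t_0+s\eta).$$

In the bounded subset, choose a solution $(A_s,B_s)$ of (6) for $c$ and $g$, and a solution $(A_s',B_s')$ for $c'$ and $(1,0)$. Note that $\langle A_s',B_s'\rangle=0$.

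As $s\downarrow0$, every cluster point of either family satisfies the hypothesis of Step 1. So the trigonometric polynomials $\langle B_s,c_2(\cdot)\rangle$ and $\langle B_s',c_2(\cdot)\rangle$ converge to $\omega$ together with their derivatives. By (6),

$$\langle B_s,c\rangle=\beta\gamma s\xi+o(s),\qquad\langle B_s',c'\rangle=0.$$

The mean value theorem then gives

$$\langle B_s,c'\rangle=\gamma s(\beta\xi+\eta-\xi)+o(s),\qquad\langle B_s',c\rangle=\gamma s(\xi-\eta)+o(s).$$

Substituting in (8), we find

$$0\le\langle A_s,B_s'\rangle+\langle A_s',B_s\rangle=\gamma^2s^2\big[\alpha\xi^2+(\beta-\alpha-1)\xi\eta+\eta^2\big]+o(s^2).$$

The form in brackets is therefore nonnegative, so $(\beta-\alpha-1)^2\le4\alpha$. This is equivalent to each of

$$(\alpha+\beta-1)^2\le4\alpha\beta,\qquad(\alpha-\beta)^2+1\le2(\alpha+\beta).$$

These inequalities also give $\alpha,\beta\ge0$. Hence $g\in E_1$. □

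We can now prove that the parabola condition is necessary. Part (b) places no common bound on the Lipschitz constants of the extensions.

**Theorem 8** *A locally Lipschitz NCP-function $\phi$ satisfies the parabola condition in each of the following cases.*

*(a) On some $\mathcal J$ with $r<\dim\mathcal J$, it has an extension that is regular at the origin.*

*(b) On $\mathcal S^2$, for every $\delta>0$, it has an extension that is $\delta$-regular at the origin.*

**Proof.** By Lemma 5 we may assume (5). Let $w$ be given by (7).

Part (a): Let $\mathcal C$ be the closed cone generated by the compact convex set $\partial\langle w,\Phi\rangle(0)$. Lemmas 3(b) and 6 verify the hypotheses of Lemma 7.

Part (b): Let $\Phi_n$ be $(1/n)$-regular at the origin, and let $\mathcal C_n$ be the closed cone generated by $\partial\langle w,\Phi_n\rangle(0)$. After passing to a subsequence, $\mathcal C_n$ converges in the sense of Painlevé and Kuratowski to a closed convex cone $\mathcal C$ [21, Chapter 4]. By Lemma 3(b), $\langle A,B\rangle\ge0$ on $\mathcal C$. In particular (8) holds.

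Here the primitive idempotents are the elements $c(t):=c_2(t)$, and $e-c(t)=c(t+\pi/2)$. The derivative $f(t):=\frac{d}{dt}c(t)$ is traceless and spans the orthogonal complement of $\{c(t),e\}$. It satisfies

$$f(t+\pi/2)=-f(t),\qquad\langle f(t),f(t')\rangle=2\cos2(t-t').$$

For $c=c(t)$, the conditions (6) determine $(A,B)$ up to a multiple of $(0,f(t))$. Each $\mathcal C_n$ contains a solution. According as these solutions have a bounded subsequence or not, we obtain the following alternative for each $t$ and $g$:

$$\mathcal C\text{ contains a solution of (6), or one of the pairs }(0,\pm f(t)).\tag{9}$$

<u>Case 1</u>: $\mathcal C$ contains no pair $(0,B)$ with $B\ne0$ traceless. Then the first possibility in (9) always occurs. The set of all solutions of (6) in $\mathcal C$ is bounded, since otherwise a normalized limit would be such a pair. Lemma 7 gives the conclusion.

<u>Case 2</u>: $\mathcal C$ contains no pair $(A,0)$ with $A\ne0$ traceless. Interchange the two variables and apply Case 1.

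<u>Case 3</u>: $\mathcal C$ contains pairs $(0,B)$ and $(A,0)$ of both kinds. We show that this is impossible.

Suppose that $\omega(t)>0$, $\omega(t+\pi/2)>0$ and $\langle B,c(t)\rangle\ne0$. One of $c(t)$ and $c(t+\pi/2)$, call it $c$, has $\langle B,c\rangle<0$. By (8), $\mathcal C$ contains no solution of (6) for this $c$ and $g=(1,0)$. So it contains one of $(0,\pm f(t))$. Since $\mathcal C$ is closed and the zeros of $\langle B,c(\cdot)\rangle$ are isolated, the restriction $\langle B,c(t)\rangle\ne0$ can be dropped. Symmetrically, $\mathcal C$ contains one of $(\pm f(t),0)$.

As $\sin(\pi/12)>1/4$, this applies to $t_1=\pi/12$, $t_2=\pi/4$ and $t_3=5\pi/12$. We obtain signs $\sigma_k,\tau_k$ such that $(0,\sigma_kf(t_k))$ and $(\tau_kf(t_k),0)$ lie in $\mathcal C$. By (8),

$$\sigma_k\tau_l\langle f(t_k),f(t_l)\rangle\ge0\quad\text{for all }k,l.$$

Taking $k=l$ gives $\sigma_k=\tau_k$. The inner products for $(k,l)=(1,2),(2,3),(1,3)$ are $1,1,-1$. Thus $\sigma_1=\sigma_2=\sigma_3=-\sigma_1$, a contradiction. □

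## 4. Sufficiency.

We use Kirszbraun's theorem in the explicit form of Azagra, Le Gruyer and Mudarra [2]. Let $X,Y$ be Euclidean spaces, let $S\subseteq X$, and let $P:S\to Y$ have Lipschitz constant $\ell>0$. Put

$$q(p,\zeta):=\inf_{p'\in S}\Big\{\langle P(p'),\zeta\rangle+\frac\ell2\|(p-p',\zeta)\|^2\Big\}+\frac\ell2\|(p,\zeta)\|^2.$$

Then the convex envelope $\operatorname{conv}q$ is differentiable, and

$$\tilde P(p):=\nabla_\zeta(\operatorname{conv}q)(p,0)\tag{10}$$

is an $\ell$-Lipschitz extension of $P$ to $X$.

**Theorem 9** *Let $0<\varepsilon<1$ and $0\le\delta<1/2$. Let $\phi$ be a locally Lipschitz function that vanishes on $\Gamma$. Suppose that, almost everywhere, its gradient $(\alpha,\beta)$ satisfies*

$$(u+v)(\alpha u+\beta v)-uv+\delta(u^2+v^2)\ge\varepsilon(\alpha u+\beta v)^2\quad\text{for all }u,v\in\mathbb R.\tag{11}$$

*Then on every $\mathcal J$ it has a Lipschitz extension $\Phi$ whose increments between any two points satisfy*

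$$\langle\Delta\Phi,\Delta x+\Delta y\rangle-\langle\Delta x,\Delta y\rangle+\delta(\|\Delta x\|^2+\|\Delta y\|^2)\ge\varepsilon\|\Delta\Phi\|^2.\tag{12}$$

*Moreover, the following hold.*

*(a) $\Phi$ is a C-function, and $(\tfrac12-\delta)\|n(x,y)\|\le\|\Phi(x,y)\|\le\tfrac2\varepsilon\|n(x,y)\|$.*

*(b) $\Phi$ is $\delta$-regular at every point.*

*(c) $\Phi$ commutes with the automorphisms of $\mathcal J$. It is positively homogeneous if $\phi$ is. It is semismooth if $\phi$ is semialgebraic or, more generally, definable in an o-minimal structure.*

**Proof.** The vectors satisfying (11) form a closed convex set, which therefore contains all generalized gradients of $\phi$. By Lebourg's mean value theorem, (12) holds for $\phi$ on $\mathbb R^2$.

Now take two commuting pairs, with frames $\{c_i\}$ and $\{c_j'\}$. By Lemma 1, inequality (12) for these pairs is the sum, with weights $m_{ij}\ge0$, of the scalar inequalities for the points $(a_i,b_i)$ and $(a_j',b_j')$. So (12) holds on the set $S$ of commuting pairs.

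Completing the square shows that (12) is equivalent to

$$\|\Delta x+\Delta y-2\varepsilon\Delta\Phi\|\le N(\Delta x,\Delta y),$$

where $N$ is the Euclidean norm on $\mathcal J\times\mathcal J$ given by

$$N(u,v)^2=(1-\varepsilon)\|u+v\|^2+\varepsilon\|u-v\|^2+4\varepsilon\delta(\|u\|^2+\|v\|^2).$$

Thus $P(x,y):=x+y-2\varepsilon\phi(x,y)$ is nonexpansive on $S$ with respect to $N$. With $\tilde P$ given by (10), the map

$$\Phi(x,y):=\frac{x+y-\tilde P(x,y)}{2\varepsilon}$$

is a Lipschitz extension of $\phi$ and satisfies (12).

Part (a): Apply (12) to $(x,y)$ and the complementary pair (3), at which $\Phi$ vanishes. This gives

$$2\langle\Phi,n\rangle\ge(1-2\delta)\|n\|^2+\varepsilon\|\Phi\|^2.$$

Both bounds follow from the Cauchy-Schwarz inequality.

Part (b): Every derivative $V$ of $\Phi$ satisfies

$$\langle V(u,v),u+v\rangle\ge\langle u,v\rangle-\delta(\|u\|^2+\|v\|^2).\tag{13}$$

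This inequality is preserved by limits and convex combinations of the maps $V$.

Part (c): Automorphisms act isometrically and preserve the graph of $P$, so (10) commutes with them. If $P$ is positively homogeneous, then $q$ is positively homogeneous of degree two, and $\tilde P$ of degree one. If $\phi$ is definable, then so are $P$, $q$, $\operatorname{conv}q$ (by Carathéodory's theorem) and $\tilde P$. Definable locally Lipschitz maps are semismooth [4]. □

The parabola condition concerns only the origin, whereas (11) is global. The next lemma bridges the gap. It uses the following hypothesis.

**(H)** At every nonzero point of $\Gamma$, the function is strictly differentiable with nonzero gradient.

**Lemma 10** *Let $\phi_0$ satisfy the hypotheses of Theorem 9. Let $\phi$ be a locally Lipschitz NCP-function such that $\phi-\phi_0$ is flat at the origin. Then on every $\mathcal J$, the function $\phi$ has an extension that is a C-function and is $\delta$-regular at the origin. If $\phi$ and $\phi_0$ satisfy (H), this extension is $\delta$-regular at every complementary pair.*

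**Proof.** Let $\Phi_0$ be the extension of $\phi_0$ from Theorem 9. The function $\phi_0$ is Lipschitz, and by (12) it increases at rate at least $\frac12-\delta$ in the direction $(1,1)$. Hence $(a,b)\mapsto(a-b,\phi_0(a,b))$ is a bi-Lipschitz map of $\mathbb R^2$ onto itself, which takes $\Gamma$ onto $\mathbb R\times\{0\}$. We may therefore write

$$\phi(a,b)=h\big(a-b,\ \phi_0(a,b)\big)$$

with $h$ locally Lipschitz. Here $h(\lambda,\tau)=0$ exactly when $\tau=0$, and $h(\lambda,\tau)-\tau$ is flat at the origin. Since the open half-planes are connected, $h(\lambda,\tau)$ has the sign of $\tau$.

For $z=\sum_i\lambda_ic_i$ and $t=\sum_j\tau_jc_j'$, put

$$H(z,t):=\sum_{i,j}h(\lambda_i,\tau_j)\,c_i\circ c_j'.\tag{14}$$

This is a symmetrized form of the calculus for noncommuting operators used in [1]. Grouping equal eigenvalues shows that it does not depend on the frames.

For fixed $t$, formula (14) is a sum of $r$ Löwner operators of $z$, each multiplied by an idempotent. The same holds with $z$ and $t$ interchanged. So if $h$ is $\ell$-Lipschitz on a product set $U\times U'$, then $H$ is $r\ell$-Lipschitz in each variable on the pairs with spectra in $U$ and $U'$.

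It follows that $\Phi(x,y):=H(x-y,\Phi_0(x,y))$ is an extension of $\phi$. It is a C-function, because $H(z,0)=0$ and

$$\langle H(z,t),t\rangle=\sum_{i,j}m_{ij}\,h(\lambda_i,\tau_j)\,\tau_j>0\quad\text{for }t\ne0.$$

Let $p=(x,y)$ be the origin or, under (H), any complementary pair. Write $z^*:=x-y=\sum_i\lambda_ic_i$. For each $i$ there is $\gamma_i>0$ such that $h(\lambda,\tau)-\gamma_i\tau$ is flat at $(\lambda_i,0)$. For $\lambda_i=0$ we take $\gamma_i=1$. For $\lambda_i\ne0$, the gradients of $\phi$ and $\phi_0$ at the corresponding point of $\Gamma$ are nonzero and normal to $\Gamma$, and we take their ratio. It is positive because $h$ has the sign of $\tau$.

For small $s>0$, let $U_s$ be the union of the intervals $(\lambda_i-s,\lambda_i+s)$, and let $\gamma$ be the function equal to $\gamma_i$ on the $i$th interval. The function $h(\lambda,\tau)-\gamma(\lambda)\tau$ vanishes for $\tau=0$. Its Lipschitz constant on $U_s\times(-s,s)$ therefore tends to zero with $s$.

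By the Lipschitz estimate above, $H(z,t)-\gamma(z)\circ t$ is flat at $(z^*,0)$. So is $(\gamma(z)-\gamma(z^*))\circ t$, as a product of two Lipschitz maps that vanish there. Hence

$$\Phi-L(\gamma(z^*))\,\Phi_0$$

is flat at $p$. Since $\gamma(z^*)\in\operatorname{int}K$, the map $L(\gamma(z^*))$ is invertible. Thus $\Phi$ inherits $\delta$-regularity at $p$ from $\Phi_0$. □

The following is the main result of the paper.

**Theorem 11** *For a locally Lipschitz NCP-function $\phi$, the following are equivalent.*

*(a) $\phi$ satisfies the parabola condition.*

*(b) For every Euclidean Jordan algebra and every $\delta>0$, it has an extension that is a C-function and is $\delta$-regular at the origin.*

*(c) For every $\delta>0$, it has an extension on $\mathcal S^2$ that is $\delta$-regular at the origin.*

*When these hold, the extension in (b) can be chosen $\delta$-regular at every complementary pair if $\phi$ satisfies (H), and at every point if $\phi$ is positively homogeneous. In the homogeneous case one can take $\delta=0$, provided that some rescaling of $\phi$ has its generalized gradient at the origin in $E_\kappa$ with $\kappa<1$.*

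**Proof.** "(b) ⇒ (c)" is trivial, and "(c) ⇒ (a)" is Theorem 8(b).

"(a) ⇒ (b)" We may assume that $\partial\phi(0,0)\subseteq E_1$ and $0<\delta<1/2$. Let $Z$ be the convex hull of $\partial\phi(0,0)$, $(1,0)$ and $(0,1)$. It is a compact subset of $E_1$. By Lemma 4, there are $\eta>0$ and $\varepsilon\in(0,1)$ such that (11) holds at all points within distance $2\eta$ of $Z$.

Choose a ball about the origin on which $\nabla\phi$ stays within distance $\eta$ of $Z$. On this ball, $|\phi(p)-\min\{a,b\}|\le\ell\|p\|$ for some $\ell>0$, where $p=(a,b)$. Choose a smooth function $\chi:\mathbb R^2\to[0,1]$, supported in the ball and equal to one near the origin, with $\|p\|\,\|\nabla\chi(p)\|\le\eta/\ell$. A slowly varying function of $\log\|p\|$ will do. Put

$$\phi_0:=\chi\phi+(1-\chi)\min\{a,b\}.$$

This function vanishes on $\Gamma$ and equals $\phi$ near the origin. Almost everywhere,

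$$\nabla\phi_0=\chi\nabla\phi+(1-\chi)\nabla\min\{a,b\}+(\phi-\min\{a,b\})\nabla\chi,$$

which is within $2\eta$ of $Z$. So Lemma 10 gives (b).

If $\phi$ satisfies (H), then $\phi_0$ is strictly differentiable at the nonzero points of $\Gamma$, and (11) excludes a zero gradient. The last statement of Lemma 10 then applies.

If $\phi$ is positively homogeneous, all its gradients lie in $\partial\phi(0,0)$, and Theorem 9 applies to $\phi$ itself. If they lie in $E_\kappa$ with $\kappa<1$, Lemma 4 gives (11) with $\delta=0$ and $\varepsilon=1-\kappa$. □

**Corollary 12** *Let $\phi$ be a definable, Lipschitz, positively homogeneous NCP-function with $\partial\phi(0,0)\subseteq E_\kappa$ for some $\kappa<1$. Let $\Phi$ be its extension from Theorem 9 with $\delta=0$. Let $F$ be continuously differentiable, $\ell$-Lipschitz and strongly monotone with modulus $\mu$, and let $x^*$ solve (1). Then*

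$$\|x-x^*\|\le\frac{1+\ell}{\mu}\,\|\Phi(x,F(x))\|\quad\text{for all }x\in\mathcal J,$$

*and Newton's method for (2), with any choice of Clarke Jacobians, converges locally superlinearly.*

**Proof.** For the bound, apply (12) to $(x,F(x))$ and $(x^*,F(x^*))$. By Theorem 9, $R$ is semismooth and all its Clarke Jacobians are nonsingular. These are the hypotheses of the local convergence theorem in [20]. □

## 5. Application: Mangasarian and Fischer-Burmeister functions.

On $\mathbb R^n$, the componentwise extension of $\phi$ is regular everywhere if all generalized gradients of $\phi$ are nonzero and nonnegative. Indeed, $\langle u,v\rangle>0$ forces $u_iv_i>0$ for some $i$, and then the $i$th component of $V(u,v)$ is nonzero. The examples in this section show how much stronger the parabola condition is.

Let $\theta:\mathbb R\to\mathbb R$ be strictly increasing and locally Lipschitz, with $\theta(0)=0$, and let $\Theta$ be its Löwner operator. Up to sign, the Mangasarian function and the C-function of [14] are

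$$\phi_\theta(a,b)=\theta(a)+\theta(b)-\theta(|a-b|),\qquad\Phi_\theta(x,y)=\Theta(x)+\Theta(y)-\Theta(|x-y|).$$

**Theorem 13** *(a) $\phi_\theta$ satisfies the parabola condition if and only if $\theta$ is strictly differentiable at $0$ with $\theta'(0)>0$.*

*(b) If $\theta$ is continuously differentiable and $\theta'(0)>0$, then $\Phi_\theta$ is regular at every complementary pair.*

**Proof.** Part (a): "⇐" The function $\phi_\theta-2\theta'(0)\min\{a,b\}$ is flat at the origin, and the gradients of $\min\{a,b\}$ lie in $E_1$.

"⇒" For almost all $a>b$,

$$\nabla\phi_\theta(a,b)=\big(\theta'(a)-\theta'(a-b),\ \theta'(b)+\theta'(a-b)\big).$$

The sum of the coordinates is nonnegative, so the rescaling in the parabola condition has positive sign. Thus $\partial\phi_\theta(0,0)$ lies in $\mathbb R^2_+\setminus\{0\}$ and has only one point with first coordinate zero.

The pair $(a,a-b)$ ranges over almost all pairs of positive numbers. Nonnegativity of the limiting first coordinates therefore forces $\theta'$ to have an essential limit $k$ at $0$ from the right. Now let $b\to0$ from either side, with $2|b|<a<3|b|$. We see that $(0,k+k')\in\partial\phi_\theta(0,0)$ for every essential cluster value $k'$ of $\theta'$ at $0$. Hence every such $k'$ equals $k$, and $k>0$.

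Part (b): Let $(x_0,y_0)$ be the complementary pair (3). Since $\Theta(|x-y|)=\Theta(x_0)+\Theta(y_0)$,

$$\Phi_\theta(x,y)=[\Theta(x_0+n)-\Theta(x_0)]+[\Theta(y_0+n)-\Theta(y_0)].$$

The operator $\Theta$ is continuously differentiable, and its derivative acts on the Peirce spaces by divided differences of $\theta$ [15, 23]. So at a complementary pair $(x^*,y^*)$, the map $\Phi_\theta-Wn$ is flat, where $W:=\Theta'(x^*)+\Theta'(y^*)$.

In a common frame, the eigenvalues of $W$ are the sums of divided differences $\theta[a_i,a_j]+\theta[b_i,b_j]$. Such a sum is positive if $(a_i,b_i)\ne(a_j,b_j)$, by strict monotonicity. Otherwise one of its two nonnegative terms is $\theta'(0)$. So $W$ is invertible.

Finally, any two complementary pairs satisfy $\langle\Delta x_0,\Delta y_0\rangle\le0$. This is (12) for $n$, with $\varepsilon=1$ and $\delta=0$. So $n$ satisfies (13) and is regular, and hence $\Phi_\theta$ is regular at $(x^*,y^*)$. □

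For instance, let $\theta(t)=t$ for $t\ge0$ and $\theta(t)=2t$ for $t<0$. The gradients of $\phi_\theta$ are $(0,2)$, $(0,3)$, $(1,3)$ and their mirror images. So $\phi_\theta$ is regular on the orthant, and $\Phi_\theta$ is a strongly semismooth C-function by [14]. By Theorems 8 and 13, neither $\Phi_\theta$ nor any other extension is regular at the origin on a nonpolyhedral symmetric cone.

We turn to the generalized Fischer-Burmeister functions

$$\phi_p(a,b):=a+b-(|a|^p+|b|^p)^{1/p},\qquad1<p<\infty.$$

All of them are regular on the orthant.

**Theorem 14** *Suppose that $r<\dim\mathcal J$. Then $\phi_p$ has an extension that is regular at the origin if and only if $p\ge2$. For $p\ge2$, it has a Lipschitz, semismooth extension that is a C-function and is regular everywhere.*

**Proof.** Let $1/p+1/q=1$. Then

$$\partial\phi_p(0,0)=\{(\alpha,\beta):|1-\alpha|^q+|1-\beta|^q\le1\}.$$

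If $p\ge2$, this set lies in the disc $(1-\alpha)^2+(1-\beta)^2\le1$, which is $E_{1/2}$. The function $\phi_p$ is definable in the real exponential field. So Theorem 9 applies with $\delta=0$.

Let $p<2$, so that $q>2$. The set contains $(1,0)$ and $(0,1)$, so only the trivial rescaling could place it in $E_1$. For small $s>0$ it contains the point

$$\alpha=1-s,\qquad\beta=1-(1-s^q)^{1/q}\sim s^q/q.$$

Here $(\alpha+\beta-1)^2\sim s^2$, whereas $4\alpha\beta=o(s^2)$. The parabola condition fails, and Theorem 8(a) applies. □

The obstruction is not confined to gradients near the axes.

**Example 15** For $0<\gamma<1/2$, the piecewise linear NCP-function

$$\min\{a,\ b,\ \gamma(|a|+|b|)\}$$

has gradients $(1,0)$, $(0,1)$ and $(\gamma,\gamma)$. It is regular on the orthant for every $\gamma$, and it satisfies the parabola condition exactly when $\gamma\ge1/4$. On a nonpolyhedral symmetric cone, it has an everywhere regular extension if $\gamma>1/4$. It has no extension that is regular at the origin if $\gamma<1/4$.

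We end with three remarks on the scope of the results.

(i) In general, the extension in Theorem 11 depends on $\delta$. We obtain a single extension that is regular at all complementary pairs for homogeneous functions whose gradients lie in some $E_\kappa$ with $\kappa<1$, and, under (H), for their flat perturbations in Lemma 10. We do not know whether the parabola condition alone suffices for this, even for $\gamma=1/4$ in Example 15.

(ii) For nonhomogeneous functions with kinks along $\Gamma$, such as the penalized Fischer-Burmeister function, Theorem 11 gives $\delta$-regularity only at the origin. The extension (10) is defined variationally, and we make no claim about the cost of evaluating it.

(iii) Theorem 8 concerns the full Clarke Jacobian of (2). It does not exclude nonsingularity of the limiting Jacobians taken before forming the convex hull.
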